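# ON THE EXTENDED IMAGES OF VECTOR-VALUED INVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Yen and Sach proved that the extended image $f(R^n)+K$ of a continuous function $f:R^n\to R^m$ which is invex with respect to a closed convex cone $K$ is pseudoconvex in the sense of Borwein. We determine exactly which sets are such images, when $n$ is allowed to vary. For continuous functions the answer consists of invariance under $K$, connectedness of the relative interior, and a uniform version of pseudoconvexity along countably many compact sets. Locally Lipschitz functions require one more condition, and continuously differentiable functions a stronger one. For polyhedral $K$ the latter says that, at points of the set, the normal cones to its convex hull are linear sections of the polar of $K$. The classes *invex 0* and *invex 1* have the same extended images in the continuous and Lipschitz cases, but not always in the $C^1$ case.

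## 1. INTRODUCTION

Throughout, $X=R^n$, $Y=R^m$, and $K$ is a closed convex cone in $Y$. Following Hanson [6] and Craven [4], a differentiable function $f:X\to Y$ is called invex if

$$f(x)-f(u)\in f'(u)(X)+K\qquad\text{for all } x,u\in X. \tag{1}$$

The set $f(X)+K$ is the *extended image* of $f$. For a $K$-convex function it is convex, which is why separation arguments apply to convex programs. It is natural to ask what takes the place of this fact for invex functions.

Reiland [10] extended (1) to locally Lipschitz functions. Sach and Craven [13] and Craven, Sach, Yen and Phuong [5] extended it to multifunctions, obtaining the classes *invex 1* and *invex 0*. Yen and Sach [19] compared these notions. They also proved that the extended image of a continuous invex 0 function is pseudoconvex in the sense of Borwein [2] at each of its points, hence convex if it is closed, and they gave an example whose closure is not convex. Later work includes criteria for a function to be invex [8, 11, 14] and results on the level sets of scalar invex functions [9, 16]. We know of no converse to the image theorem of [19].

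The purpose of this paper is to find necessary and sufficient conditions for a set $C\subset Y$, whose affine hull has dimension $d\geqslant1$, to be the extended image of an invex function on some $R^n$. Section 2 gives necessary conditions which sharpen the theorem of [19]. Section 3 proves that they are sufficient: $C$ is realised on $R^{d+1}$ in the continuous case and on $R^d$ in the locally Lipschitz case. Section 4 solves the problem for $C^1$ functions, using $R^{4d+1}$. Section 5 compares the answers and shows that a pointwise version of the main condition is not sufficient. It also shows that, if $K$ has interior points, every nonempty closed set $E$ with $E+K=E$ is the closure of the extended image of a $C^\infty$ invex function. For such cones, then, no trace of convexity need survive in the closure.

## 2. NECESSARY CONDITIONS ON THE EXTENDED IMAGE

DEFINITION 1: [1, 2, 3] Let $E$ be a subset of a Euclidean space and $z\in E$. *Clarke's tangent cone* $T_E(z)$ consists of all $v$ such that $\operatorname{dist}(z_i+t_iv,E)=o(t_i)$ whenever $z_i\in E$, $z_i\to z$ and $t_i\downarrow0$. It is a closed convex cone. *Bouligand's tangent cone* $T'_E(z)$ consists of all limits of $(z_i-z)/t_i$ with $z_i\in E$ and $t_i\downarrow 0$. The set $E$ is *pseudoconvex* at $z$ if $E-z\subset\overline{co}\,T'_E(z)$.

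For a continuous function $f$ put $G_f=\{(x,y):y\in f(x)+K\}$, and let $Q_f(u)$ be the projection of $T_{G_f}(u,f(u))$ on $Y$. This is a convex cone containing $K$. If $f$ is of class $C^1$, then $Q_f(u)=f'(u)(X)+K$. For locally Lipschitz $f$, we write $Jf(u)$ for Clarke's generalised Jacobian and $\partial f(u)$ for the product of the generalised gradients of the components [3].

DEFINITION 2: [5, 10, 19] A continuous function $f:X\to Y$ is *invex 1* if $f(x)-f(u)\in Q_f(u)$ for all $x,u\in X$. It is *invex 0* if $f(x)-f(u)\in\overline{Q_f(u)}$ for all $x,u\in X$. A locally Lipschitz function $f$ is *restricted $K$-invex* if for all $x,u\in X$ there is $\eta\in X$ such that

$$f(x)-f(u)-M\eta\in K\qquad\text{for every } M\in Jf(u).$$

It is *$K$-invex* if this holds with $\partial f(u)$ in place of $Jf(u)$.

By [19, Theorem 1],

$$K\text{-invex}\ \Rightarrow\ \text{restricted }K\text{-invex}\ \Rightarrow\ \text{invex 1}\ \Rightarrow\ \text{invex 0}. \tag{2}$$

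For $C^1$ functions, invex 1 is the same as (1).

Given a nonempty set $C\subset Y$, let $S=\overline{co}\,C$. Let $Y_0$ be the linear space parallel to the affine hull of $C$, let $d=\dim Y_0$, and put $U=C\cap\operatorname{ri}S$, where ri denotes relative interior. For $a\in C$, the cone $T_S(a)$ is the closed cone generated by $S-a$. Its polar in $Y_0$ is

$$N_S(a)=\{w\in Y_0:\langle w,y-a\rangle\leqslant0\ \text{ for all }y\in S\}.$$

We write $K^-$ for the polar of $K$ and $K^\perp$ for its orthogonal complement.

DEFINITION 3: The set $C$ is *uniformly pseudoconvex on* a compact set $A\subset C$ if for every compact $P\subset\operatorname{ri}S$ there is $\varepsilon\in(0,1]$ such that

$$(1-t)A+tP\subset C\qquad\text{for } 0\leqslant t\leqslant\varepsilon .$$

We shall use the following conditions.

- **(C1)** $C+K=C$.
- **(C2)** $U$ is connected.
- **(C3)** $C$ is a countable union of compact sets on each of which it is uniformly pseudoconvex.
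- **(C4)** $N_S(a)\cap K^\perp=\{0\}$ for every $a\in C$.

REMARK 1. Condition (C3) gives $C-a\subset S-a\subset T'_C(a)$ for each $a\in C$, so it implies pseudoconvexity. It also shows that $U$ is dense in $C$ and, on taking for $P$ a small ball about a point of $U$, that $U$ is relatively open. Hence $U=\operatorname{ri}C$.

Condition (C1) implies $K\subset Y_0$. In the proofs we may therefore translate $C$ and replace $Y$ by $Y_0$. The case $d=0$ is trivial, so **in all proofs we assume that $d=m\geqslant1$ and $0\in\operatorname{int}S$**. Reiland's $K$-invexity depends on the coordinates of $Y$, but it will be used only when $K\supset R^m_+$, and then $Y_0=Y$ already.

The next lemma is a directional form of the open mapping theorem for set-valued maps (compare [1]). Its proof is the usual Lyusternik–Graves iteration.

**LEMMA 1.** *Let $G\subset X\times Y$ be closed, let $\bar z\in G$, and let $v$ be an interior point of the projection of $T_G(\bar z)$ on $Y$. There are $\delta,\varepsilon>0$ such that $y+tv'$ lies in the projection of $G$ on $Y$ whenever $(x,y)\in G$, $\|(x,y)-\bar z\|\leqslant\varepsilon$, $\|v'-v\|\leqslant\delta$ and $0\leqslant t\leqslant\varepsilon$.*

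PROOF: Lifting the vertices of a simplex around $v$, we obtain $\delta>0$ and a compact set $E\subset T_G(\bar z)$ whose projection contains the closed ball of radius $2\delta$ about $v$. Let $c$ bound the norms of the elements of $E$. By Definition 1 and compactness, there is $\rho>0$ such that

$$\operatorname{dist}(z+s\zeta,G)\leqslant\delta s\qquad(z\in G,\ \|z-\bar z\|\leqslant\rho,\ \zeta\in E,\ 0\leqslant s\leqslant\rho). \tag{3}$$

Take $\varepsilon=\rho/(1+c+\delta)$. Given $x,y,v'$ and $t>0$ as in the statement, put $b=y+tv'$ and $t_k=2^{-k}t$. Starting from $z_0=(x,y)$, we construct $z_k=(x_k,y_k)\in G$ with

$$\|b-y_k-t_kv\|\leqslant\delta t_k. \tag{4}$$

If (4) holds, then $(b-y_k-t_{k+1}v)/t_{k+1}$ is within $2\delta$ of $v$, so it is the projection of some $\zeta\in E$. By (3) there is $z_{k+1}\in G$ within $\delta t_{k+1}$ of $z_k+t_{k+1}\zeta$. This point satisfies (4) with $k+1$ in place of $k$.

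Since $\|z_{k+1}-z_k\|\leqslant(c+\delta)t_{k+1}$, all the points stay within $\rho$ of $\bar z$, and they converge to a point of $G$. By (4) its projection is $b$. ∎

**THEOREM 1.** *The extended image $C$ of a continuous invex 0 function $f$ satisfies (C1), (C2) and (C3). If $f$ is locally Lipschitz, then $C$ also satisfies (C4).*

PROOF: Condition (C1) is clear. The convex cone $\overline{Q_f(u)}$ contains $K$ and $f(X)-f(u)$. Hence

$$S-f(u)\subset\overline{Q_f(u)},\qquad \operatorname{int}S-f(u)\subset\operatorname{int}Q_f(u). \tag{5}$$

*(C3).* Let $B_j$ be the closed ball of radius $j$ about the origin of $X$. The compact sets

$$A_j=f(B_j)+\{q\in K:\|q\|\leqslant j\}$$

cover $C$. Fix $j$ and a compact $P\subset\operatorname{int}S$. For $(u,p)\in B_j\times P$, apply Lemma 1 to $G_f$ at $(u,f(u))$ with $v=p-f(u)$. It gives $(1-t)f(x)+tp'\in C$ for all $(x,p')$ in a neighbourhood of $(u,p)$ and all $t$ in an interval $[0,\varepsilon]$. By compactness, one $\varepsilon\leqslant1$ serves for all of $B_j\times P$. Adding $(1-t)q$ with $q\in K$ shows that $C$ is uniformly pseudoconvex on $A_j$.

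*(C2).* Let $a_0,a_1\in U$. Since $C$ is a continuous image of $X\times K$, these points are joined by a path $\gamma$ in some $A_j$. Put $p(s)=(1-s)a_0+sa_1\in\operatorname{int}S$. For small $\varepsilon>0$ the path $(1-\varepsilon)\gamma(s)+\varepsilon p(s)$ lies in $C\cap\operatorname{int}S=U$, and it joins $a_0$ to $a_1$.

*(C4).* Let $a\in f(u)+K$ and $w\in N_S(a)\cap K^\perp$. Then $g=\langle w,f(\cdot)\rangle$ attains its maximum at $u$. Let $(\eta,v)\in T_{G_f}(u,f(u))$. Since $w\in K^\perp$ and $g$ is locally Lipschitz, Definition 1 gives

$$t_i^{-1}[g(x_i+t_i\eta)-g(x_i)]\to\langle w,v\rangle\qquad\text{whenever }x_i\to u,\ t_i\downarrow0 .$$

The choice $x_i=u$ gives $\langle w,v\rangle\leqslant0$, and the choice $x_i=u-t_i\eta$ gives $\langle w,v\rangle\geqslant0$. Thus $w$ is orthogonal to $Q_f(u)$, which has interior points by (5). Hence $w=0$. ∎

## 3. CONSTRUCTION OF INVEX FUNCTIONS WITH A GIVEN IMAGE

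In Lemmas 2–4 we assume (C1)–(C3). The plan is to cover $C\setminus U$ by the images of countably many local models, and then to join the models through $U$.

A *patch* is a continuous function $F:V\to C$, defined on a connected open set $V\subset R^n$, which is a $C^\infty$ submersion near at least one point. We call $F$ *invex towards $C$*, in any of the senses of Definition 2, if the corresponding requirement holds at every $u\in V$ with $f(u)$ replaced by $F(u)$ and $f(x)$ by an arbitrary point of $C$. The requirement is automatic where $F$ is a $C^\infty$ submersion. It is preserved by $C^\infty$ changes of the independent variable and by the addition of dummy variables.

With no patches, the next lemma says that a connected open set is the image of a Euclidean space under a submersion. We regard that special case as folklore.

**LEMMA 2.** *Let $n\geqslant\max(m,2)$, and let $F_j:V_j\to C$, $j\geqslant1$, be at most countably many patches whose images cover $C\setminus U$. There is $f:R^n\to Y$ with $f(R^n)=C$ such that, near each point, $f$ is either a $C^\infty$ submersion or the composition of some $F_j$ with a $C^\infty$ local diffeomorphism.*

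PROOF: Let $V_0=U\times R^{n-m}$, and let $F_0=\pi$ be the projection on the first factor. By the local form of a submersion, for each $j\geqslant0$ there are an open ball $W_j\subset V_0$ and a $C^\infty$ embedding $\lambda_j:W_j\to V_j$ with $F_j\circ\lambda_j=\pi$. Reflecting $V_j$ if necessary, we may assume that $\lambda_j$ preserves orientation.

By a *disc* we mean an orientation-preserving $C^\infty$ embedding of the closed unit ball $B\subset R^n$. We use the disc theorem [7, Chapter 8, Theorem 3.2]: in a connected oriented manifold of dimension $n\geqslant2$, any pair of disjoint discs is carried to any other such pair, as parametrised discs, by a diffeomorphism. Put $b=(3,0,\dots,0)$. Composing an embedding of $R^n$ with such a diffeomorphism, we see that for disjoint discs $\iota,\iota'$ in $V_j$ there is an embedding $\kappa:R^n\to V_j$ with

$$\kappa(x)=\iota(x),\qquad\kappa(x+b)=\iota'(x)\qquad(x\in B). \tag{6}$$

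Choose discs $\theta_l$ in $V_{i(l)}$, $l=1,2,\dots$, such that each $V_j$ is covered by the sets $\theta_l(\frac12\operatorname{int}B)$ with $i(l)=j$. Take them so small that $\theta_l(B)$ does not contain $\lambda_{i(l)}(W_{i(l)})$. Choose points $w_l\in W_{i(l)}$ with $\lambda_{i(l)}(w_l)\notin\theta_l(B)$ and $w_l\neq w_{l-1}$. Let $\delta_l$ be a disc in $W_{i(l)}$ about $w_l$, so small that it misses $\delta_{l\pm1}$ and that $\lambda_{i(l)}\delta_l$ misses $\theta_l$. Now list, for $l=1,2,\dots$ in turn, the three triples

$$(i(l),\lambda_{i(l)}\delta_l,\theta_l),\qquad(i(l),\theta_l,\lambda_{i(l)}\delta_l),\qquad(0,\delta_l,\delta_{l+1}).$$

This gives a sequence $(j_k,\iota_k,\iota_k')$, $k\geqslant0$, in which $\iota_k,\iota'_k$ are disjoint discs in $V_{j_k}$ and

$$F_{j_k}\circ\iota_k'=F_{j_{k+1}}\circ\iota_{k+1}.$$

Let $\kappa_k$ be given by (6) for the $k$th triple. On the tube $\Omega=\{(x_1,x'):x_1>-\frac12,\ \|x'\|<\frac12\}$ define

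$$f(x)=F_{j_k}(\kappa_k(x-kb))\qquad\text{if }3k-\tfrac12<x_1<3k+\tfrac72 .$$

Two consecutive formulas overlap only inside the ball $(k+1)b+B$, where they agree. The tube contains every ball $kb+\frac12\operatorname{int}B$, so $f(\Omega)=\bigcup_{j\geqslant0}F_j(V_j)=C$. Finally, $\Omega$ is diffeomorphic to $R^n$. ∎

We need an elementary majorant. If $\omega(t)\geqslant0$ and $\omega(t)\to0$ as $t\downarrow0$, there is an increasing convex $C^1$ function $\psi$ on $[0,\infty)$, of class $C^\infty$ on $(0,\infty)$, with

$$\psi(0)=\psi'(0)=0,\qquad\psi(t)>t\,\omega(t)\quad\text{for small }t>0. \tag{7}$$

Indeed, take a continuous, strictly increasing $\mu$, smooth on $(0,\infty)$, with $\mu(0)=0$ and $\mu\geqslant\omega$ near $0$, and put $\psi(t)=\int_0^{2t}\mu$.

The next lemma converts uniform pseudoconvexity into a statement about Clarke's tangent cones.

**LEMMA 3.** *Let $C$ be uniformly pseudoconvex on a nonempty compact set $A\subset C\setminus U$. There is a compact set $\Gamma$ with $A\subset\Gamma\subset C$ such that*

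$$T_S(a)\subset T_\Gamma(a)\qquad\text{for all }a\in A. \tag{8}$$

PROOF: Let $S'$ be the intersection of $S$ with a closed ball whose interior contains $A$ and $0$. For $\theta\in(0,1]$ the sets $(1-\theta)S'$ are compact subsets of $\operatorname{int}S$, and they decrease as $\theta$ increases. Hence

$$\omega(t)=\inf\{\theta\in(0,1]:(1-t)A+t(1-\theta)S'\subset C\}$$

tends to $0$ as $t\downarrow0$. Take $\psi$ as in (7), and choose $t_0\in(0,1)$ such that $t\omega(t)<\psi(t)\leqslant t$ on $(0,t_0]$. Put

$$\Gamma_a=\{(1-t)a+(t-\psi(t))p:\ 0\leqslant t\leqslant t_0,\ p\in S'\},\qquad\Gamma=\bigcup_{a\in A}\Gamma_a .$$

Then $\Gamma$ is compact and $A\subset\Gamma\subset C$. Each $\Gamma_a$ is convex, because $t-\psi(t)$ is nonnegative and concave and $0\in S'$. A point of $\Gamma_a$ with $t>0$ lies in $\operatorname{int}S$, since it is a convex combination which gives the weight $\psi(t)>0$ to the interior point $0$.

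Let $a\in A$, and let $y_i=(1-t_i)a_i+(t_i-\psi(t_i))p_i\in\Gamma$ tend to $a$. As $a\notin\operatorname{int}S$, compactness forces $t_i\to0$, and then $a_i\to a$. Fix $t\in(0,t_0]$ and $p\in S'$. The segment from $y_i$ to $z_i=(1-t)a_i+(t-\psi(t))p$ lies in $\Gamma_{a_i}$, and

$$z_i-y_i\to t\big[(1-\psi(t)/t)p-a\big].$$

Thus $(1-\psi(t)/t)p-a\in T_\Gamma(a)$. Letting $t\downarrow0$ gives $S'-a\subset T_\Gamma(a)$. Since $S'$ and $S$ coincide near $a$, (8) follows. ∎

Below, $\varphi^o$ denotes Clarke's generalised directional derivative.

**LEMMA 4.** *In the setting of Lemma 3, let $a_0\in A$ and $e\in\operatorname{int}T_S(a_0)$, and put $H=e^\perp$. There are an open ball $O$ about $a_0$, a number $\delta>0$ and a Lipschitz function $\varphi:H\to R$ such that*

$$y+sv\in\Gamma\qquad(y\in\Gamma\cap O,\ \|v-e\|<2\delta,\ 0\leqslant s\leqslant\delta), \tag{9}$$

$$\Gamma\cap O=\{x+se:x\in H,\ s\geqslant\varphi(x)\}\cap O. \tag{10}$$

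*Every $a\in A\cap O$ has the form $x+\varphi(x)e$ with $x\in H$, and*

$$C-a\subset\{\eta+se:\eta\in H,\ s\geqslant\varphi^o(x;\eta)\}. \tag{11}$$

PROOF: The points of $A$ are boundary points of $S$, hence of $\Gamma$. In particular $e\ne0$, and $e\in\operatorname{int}T_\Gamma(a_0)$ by (8). Rockafellar [12] proved that, for a closed set and a vector interior to its Clarke tangent cone at a boundary point, (9) holds and the set is locally the epigraph of a Lipschitz function in that direction. Extending this function to all of $H$ gives (10). The points of $A\cap O$ lie on its graph. Clarke's tangent cone to the epigraph of $\varphi$ is the epigraph of $\varphi^o(x;\cdot)$ [3, Theorem 2.4.9], so (11) follows from (8). ∎

By (C3), $C\setminus U$ is a countable union of sets $A$ as in Lemma 3. By compactness and Lemma 2, our task is reduced to the following: *for each such $A$ and each $a_0\in A$, find finitely many patches, of the required regularity and invex towards $C$, whose images cover a neighbourhood of $a_0$ in $A$.*

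The continuous and Lipschitz patches come from one auxiliary function. Keep the notation of Lemma 4, and let $l$ be a Lipschitz constant of $\varphi$. Let $\varrho$ be a $C^\infty$ probability density supported in the unit ball of $H$, and put

$$\Phi(x,r)=\int_H\varphi(x-rz)\varrho(z)\,dz+(l+1)r\qquad(x\in H,\ r\geqslant0).$$

If $m=1$, then $H=\{0\}$ and the integral is read as $\varphi(0)$. The function $\Phi$ is Lipschitz, it is $C^\infty$ for $r>0$, and

$$\Phi(x,0)=\varphi(x),\qquad r'-r\leqslant\Phi(x,r')-\Phi(x,r)\leqslant(2l+1)(r'-r)\quad(r'\geqslant r). \tag{12}$$

Write $a_0=x_0+\varphi(x_0)e$. Choose $\rho,r_0>0$ so small that $x+\Phi(x,r)e\in O$ whenever $x$ lies in $W=\{x\in H:\|x-x_0\|<\rho\}$ and $0\leqslant r\leqslant3r_0$. By (10) and (12), all these points lie in $C$. Put

$$Z=\{x\in H:\|x-x_0\|\leqslant\rho/2,\ x+\varphi(x)e\in A\}.$$

Let $h:H\to[0,r_0]$ be a $C^\infty$ function whose zero set is the compact set $Z$, and define

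$$\Psi(x,t,\xi)=\Phi(x,\,t\,h(x)+\xi)\qquad(x\in W,\ 1<t<2,\ 0\leqslant\xi<r_0).$$

For $x\in Z$ and $\eta\in H$ we have

$$\limsup_{(x',t',\xi)\to(x,t,0);\ \lambda\downarrow0}\lambda^{-1}\big[\Psi(x'+\lambda\eta,t',\xi)-\Psi(x',t',\xi)\big]\leqslant\varphi^o(x;\eta). \tag{13}$$

Indeed, $h'(x)=0$, so by (12) replacing $h(x'+\lambda\eta)$ by $h(x')$ changes the bracket by $o(\lambda)$. What remains is an average of difference quotients of $\varphi$ at points tending uniformly to $x$.

**THEOREM 2.** *For a nonempty set $C\subset Y$ the following are equivalent.*

(i) *$C$ is the extended image of a continuous invex 0 function on some $R^n$.*

(ii) *$C$ satisfies (C1), (C2) and (C3).*

(iii) *For every $n\geqslant d+1$ there is a continuous invex 1 function $f:R^n\to Y$ with $f(R^n)=f(R^n)+K=C$.*

PROOF: By Theorem 1 and (2), only (ii) ⇒ (iii) needs proof, and it suffices to take $n=m+1$. Choose any $e\in\operatorname{int}T_S(a_0)$ and define

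$$F(x,t,\tau)=x+\Psi(x,t,|\tau|^{1/2})\,e\qquad(x\in W,\ 1<t<2,\ |\tau|<r_0^2).$$

The values of $F$ lie in $C$ and cover a neighbourhood of $a_0$ in $A$. Where $\tau\neq0$, $F$ is a $C^\infty$ submersion by (12). So $F$ is a patch, and it remains to check that $C-F(u)\subset Q_F(u)$ at a point $u=(x,t,0)$.

Write a given vector of $C-F(u)$ as $\eta+se$ with $\eta\in H$. We first find $\sigma\in R$ with the following property. Whenever $u_i=(x_i,t_i,\tau_i)\to u$ and $\lambda_i\downarrow0$, the bounded quotients

$$D_i=\lambda_i^{-1}\big[\Psi(x_i+\lambda_i\eta,\,t_i+\lambda_i\sigma,\,\xi_i)-\Psi(x_i,t_i,\xi_i)\big],\qquad\xi_i=|\tau_i|^{1/2},$$

satisfy $\limsup D_i\leqslant s$. If $x\in Z$, then $F(u)\in A\cap O$, and $\sigma=0$ works by (11) and (13). If $x\notin Z$, then $\Psi$ is smooth near $(x,t,0)$ and $\partial\Psi/\partial t>0$, so a sufficiently negative $\sigma$ works.

Put $s_i=\max(s,D_i)$, so that $s_i\to s$. By (12), for large $i$ there is $\xi_i'$ with $0\leqslant\xi_i'-\xi_i\leqslant\lambda_i(s_i-D_i)$ and

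$$\Psi(x_i+\lambda_i\eta,\,t_i+\lambda_i\sigma,\,\xi_i')=\Psi(x_i,t_i,\xi_i)+\lambda_is_i .$$

Let $\tau_i'=\pm\xi_i'^{\,2}$, with the sign of $\tau_i$ (either sign if $\tau_i=0$). Then

$$|\tau_i'-\tau_i|=(\xi_i'-\xi_i)(\xi_i'+\xi_i)=o(\lambda_i),$$

$$F(x_i+\lambda_i\eta,\,t_i+\lambda_i\sigma,\,\tau_i')=F(u_i)+\lambda_i(\eta+s_ie).$$

An arbitrary $q_i\in K$ may be added to both sides of the last equality. Hence $((\eta,\sigma,0),\eta+se)\in T_{G_F}(u,F(u))$, and so $\eta+se\in Q_F(u)$. ∎

**THEOREM 3.** *For a nonempty set $C\subset Y$ the following are equivalent.*

(i) *$C$ is the extended image of a locally Lipschitz invex 0 function on some $R^n$.*

(ii) *$C$ satisfies (C1)–(C4).*

(iii) *For every $n\geqslant\max(d,1)$ there is a locally Lipschitz restricted $K$-invex function $f:R^n\to Y$ with $f(R^n)=f(R^n)+K=C$.*

*If $K\supset R^m_+$, the function in (iii) can be chosen $K$-invex.*

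PROOF: Again it suffices to prove (ii) ⇒ (iii), now with $n=m$. Fix $e\in\operatorname{ri}K$; if $K\supset R^m_+$, take $e=(1,\dots,1)$. A nonzero $w\in N_S(a)$ lies in $K^-$ by (C1), and not in $K^\perp$ by (C4). Therefore $\langle w,e\rangle<0$. This shows that $e\in\operatorname{int}T_S(a)$ for every $a\in C$.

Suppose $m=1$. If $C=U$, take a diffeomorphism of $R$ onto this open interval. Otherwise $C$ contains an endpoint $a$ of $S$. Then $e\neq0$ and $C=a+K$, and $f(x)=a+x^2e$ has the required properties, with $\eta=x-u$.

Suppose $m\geqslant2$. Using the present $e$ in Lemma 4, define

$$F(x,t)=x+\chi(x,t)e,\qquad\chi(x,t)=\Psi(x,t,0)\qquad(x\in W,\ 1<t<2).$$

The values of this Lipschitz function lie in $C$ and cover a neighbourhood of $a_0$ in $A$. For $x$ in the nonempty set $W\setminus Z$, it is a $C^\infty$ local diffeomorphism, because $\partial\chi/\partial t>0$. So $F$ is a patch.

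Let $u=(x,t)$ with $x\in Z$, let $y\in C$, and write $y-F(u)=\eta+se$. By (11) and (13),

$$\langle\gamma,(\eta,0)\rangle\leqslant\chi^o(u;(\eta,0))\leqslant\varphi^o(x;\eta)\leqslant s\qquad\text{for all }\gamma\in\partial\chi(u).$$

Each $M\in JF(u)$ satisfies $M(\eta,0)=\eta+\langle\gamma,(\eta,0)\rangle e$ for some $\gamma\in\partial\chi(u)$. Hence

$$y-F(u)-M(\eta,0)\in R_+e\subset K,$$

which is restricted $K$-invexity towards $C$.

Finally, let $K\supset R^m_+$ and $M\in\partial F(u)$. The $i$th component of $y-F(u)-M(\eta,0)$ is $s-\langle\gamma_i,(\eta,0)\rangle$ for some $\gamma_i\in\partial\chi(u)$, and so it is nonnegative. This gives $K$-invexity towards $C$. ∎

REMARK 2. The dimension $d$ in Theorem 3 cannot be lowered in general. If $K=\{0\}$, then $C=f(R^n)$ has Hausdorff dimension $d$, and locally Lipschitz functions do not increase this dimension.

## 4. THE CONTINUOUSLY DIFFERENTIABLE CASE

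A derivative cannot create arbitrary corners in $S$. The precise restriction involves the following conditions. A set is $\sigma$-compact if it is a countable union of compact sets, and $L(Y_0,Y_0)$ is the space of linear operators on $Y_0$.

- **(C5)** There is a $\sigma$-compact set $\Sigma\subset C\times L(Y_0,Y_0)$, projecting onto $C$, such that
$$C-a\subset\overline{K+M(Y_0)}\subset T_S(a)\qquad\text{for all }(a,M)\in\Sigma .$$
- **(C5′)** The same holds with $K+M(Y_0)$ in place of its closure.

Theorem 5 below replaces both by a pointwise condition when $K$ is polyhedral.

**THEOREM 4.** *A nonempty set $C\subset Y$ is the extended image of a $C^1$ invex 0 function on some $R^n$ if and only if it satisfies (C1)–(C3) and (C5). The same is true for invex 1 functions, with (C5′) in place of (C5). In both cases any $n\geqslant4d+1$ can be used, and one can arrange that $f(R^n)=C$.*

PROOF: *Necessity.* For $u\in X$ and $q\in K$ put $a=f(u)+q$. Define $\Lambda(\eta,s)=f'(u)\eta+sq$ and $M=\Lambda\Lambda^T$, so that $M(Y)=f'(u)(X)+Rq$. The pairs $(a,M)$ form a continuous image $\Sigma$ of $X\times K$, which is therefore $\sigma$-compact.

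The set $C$ contains $a+K$, the points $a\pm q$ and the curves $f(u+t\eta)+q$. Hence $K+M(Y)\subset T_S(a)$. Since $C-a=f(X)-f(u)+K-q$, invexity gives the other inclusion in (C5) or (C5′).

*Sufficiency.* We construct patches on $R^{4m+1}$. Subdividing the sets $A$, we may assume that each is the projection of a compact subset $\Sigma_A$ of $\Sigma$. Apply Lemma 4 at $a_0\in A$ with any $e\in\operatorname{int}T_S(a_0)$. Let $\Sigma_0$ be the part of $\Sigma_A$ lying over a closed ball about $a_0$ contained in $O$.

We parametrise $\Sigma_0$ by a function which is flat on a Cantor set, as in Whitney's example [18]. Let $D$ be the middle-third Cantor set. The map

$$\Big(\sum2b_k3^{-k},\ \sum2b'_k3^{-k}\Big)\mapsto\sum(2b_k+b_k')4^{-k}\qquad(b_k,b'_k\in\{0,1\})$$

sends $D^2$ onto $[0,1]$ and is Hölder with exponent $\log4/\log3>1$. Taking products and rescaling, we obtain a map $\alpha$, Hölder with the same exponent, from $D^{2m}$ onto a cube containing $A$. Every nonempty compact metric space is a continuous image of $D$. Let $\beta$ map $D$ continuously onto the set of operators occurring in $\Sigma_0$, and put

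$$Z=\{(z,z',0)\in D^{2m}\times D\times Y:\ (\alpha(z),\beta(z'))\in\Sigma_0\}\subset R^{3m+1}.$$

At $(z,z',0)\in Z$ prescribe the value $\alpha(z)$ and the derivative $(\zeta,\zeta',\eta)\mapsto\beta(z')\eta$. This derivative depends continuously on the point and annihilates differences of points of $Z$. Also $\|\alpha(z_1)-\alpha(z_2)\|=o(\|z_1-z_2\|)$ uniformly. These are the hypotheses of Whitney's extension theorem [17]. It yields a $C^1$ function $g:R^{3m+1}\to Y$ which has the prescribed values and derivatives on $Z$ and is $C^\infty$ off $Z$.

We claim that

$$\operatorname{dist}(g(\xi),\Gamma)=o(\operatorname{dist}(\xi,Z))\qquad\text{as }\operatorname{dist}(\xi,Z)\to0. \tag{14}$$

Consider a sequence $\xi_i=\zeta_i+\lambda_i\theta_i$, where $\zeta_i$ is a nearest point of $Z$, $\|\theta_i\|=1$ and $\lambda_i\downarrow0$. Passing to a subsequence, we may assume that $\zeta_i\to\zeta$ and $\theta_i\to\theta$. Then

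$$g(\xi_i)=g(\zeta_i)+\lambda_ig'(\zeta)\theta+o(\lambda_i),\qquad g(\zeta_i)\in\Gamma .$$

By (C5) and (8), $g'(\zeta)\theta\in T_S(g(\zeta))\subset T_\Gamma(g(\zeta))$. So (14) follows from Definition 1.

Let $\Delta$ be a regularised distance to $Z$ [15, Chapter VI, Theorem 2]. That is, $\Delta$ is $C^\infty$ with bounded gradient off $Z$, and $\operatorname{dist}(\cdot,Z)\leqslant\Delta\leqslant c\operatorname{dist}(\cdot,Z)$ for some constant $c$. By (14) we can choose $\psi$ as in (7) so that $h=\psi\circ\Delta$ satisfies

$$\operatorname{dist}(g(\xi),\Gamma)<\delta h(\xi)\qquad\text{if }0<\operatorname{dist}(\xi,Z)<\varepsilon,$$

for some $\varepsilon>0$. The function $h$ is $C^1$, it is positive and $C^\infty$ off $Z$, and both $h$ and $h'$ vanish on $Z$. Decrease $\varepsilon$ so that, on the open $\varepsilon$-neighbourhood of $Z$, we have $h\leqslant\delta$ and every point of $\Gamma$ nearest to $g(\xi)$ lies in $O$.

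This neighbourhood has finitely many components, since it is bounded and each component contains a ball of radius $\varepsilon$. For each component $W$ define

$$F(\xi,v)=g(\xi)+h(\xi)v\qquad(\xi\in W,\ \|v-e\|<\delta).$$

If $\xi\notin Z$ and $y$ is a point of $\Gamma$ nearest to $g(\xi)$, then $F(\xi,v)=y+h(\xi)v'$ with $\|v'-e\|<2\delta$. So $F(\xi,v)\in C$ by (9). Moreover, $F$ is a $C^\infty$ submersion there, and such points exist because $Z$ has empty interior.

If $\xi\in Z$, then $F(\xi,v)=a$ and $F'(\xi,v)$ has range $M(Y)$, for some $(a,M)\in\Sigma_0$. Thus $F$ is a $C^1$ patch. It is invex 0 towards $C$ under (C5), and invex 1 towards $C$ under (C5′). The images of these finitely many patches cover a neighbourhood of $a_0$ in $A$, as required. ∎

**THEOREM 5.** *Let $K$ be polyhedral. A nonempty set $C\subset Y$ is the extended image of a $C^1$ function satisfying (1), on some $R^n$, if and only if it satisfies (C1)–(C3) and*

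$$N_S(a)=K^-\cap\operatorname{span}N_S(a)\qquad\text{for every }a\in C. \tag{15}$$

PROOF: Under (C5′) we have $T_S(a)=\overline{K+M(Y)}$. Hence $N_S(a)=K^-\cap M(Y)^\perp$, which gives (15).

Conversely, assume (C1)–(C3) and (15). Put $L(a)=\operatorname{span}N_S(a)$, and let $M(a)$ be the orthogonal projection onto $L(a)^\perp$. Taking polars in (15) gives $T_S(a)=K+M(a)(Y)$, the sum being closed because $K$ is polyhedral. To obtain (C5′), it suffices to divide $C$ into finitely many $\sigma$-compact sets on which $L$ is continuous. The graph of $M$ then serves as $\Sigma$.

Let $k_1,\dots,k_p$ generate $K$. For $w\in K^-$ call $\{i:\langle w,k_i\rangle<0\}$ the support of $w$. If $w\in N_S(a)$ has empty support, then $\pm w\in N_S(a)$ by (15), so $w=0$ because $S$ has interior points.

Let $\mathcal I(a)$ be the family of sets $I\subset\{1,\dots,p\}$ which contain the support of some unit vector of $N_S(a)$. Since $N_S$ has closed graph, the set $\{a\in C:I\in\mathcal I(a)\}$ is closed in $C$ for each $I$. The finitely many sets on which $\mathcal I(a)$ takes a given value are therefore locally closed in $C$, and they are $\sigma$-compact by (C3). Fix one of them, with value $\mathcal I$.

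Suppose that $w,w'\in N_S(a)$, that $w'\neq0$, and that the support of $w'$ is contained in that of $w$. Let $\lambda$ be the minimum of $\langle w,k_i\rangle/\langle w',k_i\rangle$ over the support of $w'$. Then $w-\lambda w'$ lies in $K^-\cap L(a)=N_S(a)$ and has strictly smaller support than $w$. This has two consequences.

- Each minimal $I\in\mathcal I$ is the support of exactly one unit vector $w_I(a)\in N_S(a)$. By uniqueness and the closed graph property, $w_I$ is continuous on the set we have fixed.
- By induction on the size of the support, the vectors $w_I(a)$ generate $N_S(a)$.

The faces of the pointed polyhedral cone $N_S(a)$ correspond, in an order-preserving way, to the supports of its elements. These supports are the unions of minimal members of $\mathcal I$. So the face lattice of $N_S(a)$, and with it $\dim L(a)$, does not depend on $a$. A subspace of constant dimension spanned by continuous vectors varies continuously. Theorem 4 now completes the proof. ∎

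## 5. RELATIONSHIP BETWEEN THE CLASSES OF IMAGES

Fix $K$, and write $\mathcal E(\cdot)$ for the family of extended images of a class of functions, with $n$ arbitrary. The results above give the following diagram.

$$
\begin{array}{ccccc}
\mathcal E(C^1,\text{ invex 1})&&\mathcal E(\text{restricted }K\text{-invex})&&\\
\cap&&\|&&\\
\mathcal E(C^1,\text{ invex 0})&\subset&\mathcal E(\text{locally Lipschitz, invex 0})&\subset&\mathcal E(\text{continuous, invex 0})\\
&&\|&&\|\\
&&\mathcal E(\text{locally Lipschitz, invex 1})&&\mathcal E(\text{continuous, invex 1})
\end{array}
$$

*Diagram 1*

**COROLLARY.** *Let $C\subset Y$ be nonempty and satisfy $C+K=C$.*

(a) *If $C$ is relatively open, it is the extended image of a continuous invex 0 function if and only if it is connected. In that case it is the image of a $C^\infty$ function on $R^{\max(d,1)}$ satisfying (1).*

(b) *If $C$ is convex, it is the extended image of a continuous invex 0 function if and only if it is $\sigma$-compact.*

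(c) *If $\operatorname{int}K\neq\emptyset$, then (C3) is necessary and sufficient for $C$ to be the extended image of a continuous, or of a locally Lipschitz, invex 0 function.*

(d) *If $\operatorname{int}K\ne\emptyset$ and $C$ is closed, then $C$ is the closure of the extended image of a $C^\infty$ function on $R^m$ satisfying (1).*

PROOF: (a) Here $U=C$, and (C3) holds because $C$ is uniformly pseudoconvex on each of its compact subsets. Necessity is (C2). For sufficiency use Lemma 2 with no patches, the case $d\leqslant1$ being obvious.

(b) Here $U=\operatorname{ri}S$ is connected, and $C$ is again uniformly pseudoconvex on each of its compact subsets. Apply Theorem 2.

(c) We have $K^\perp=\{0\}$, which gives (C4). Also $U+K\subset U$, and any two translates of $K$ meet, which gives (C2). Apply Theorems 2 and 3.

(d) The set $\operatorname{int}C$ contains $C+\operatorname{int}K$, so it is dense in $C$. It is invariant under $K$, hence connected as in (c). Apply (a). ∎

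REMARK 3. Let $v:R^k\to[-\infty,+\infty]$ be upper semicontinuous, nonincreasing in each variable, and not identically $+\infty$. Apply (a) to the open set $\{(s,b):s>v(b)\}$ with $K=R^{k+1}_+$. We obtain $C^\infty$ functions $f_0,\dots,f_k$ on $R^{k+1}$, invex with a common $\eta$, such that

$$v(b)=\inf\{f_0(x):f_i(x)\leqslant b_i,\ i=1,\dots,k\}.$$

Thus every such $v$ is the value function of a smooth invex program.

The following three examples show that each inclusion in Diagram 1 is strict for a suitable cone.

EXAMPLE 1. [*Continuous, but not Lipschitz*] Let $K=\{0\}$. Then (C4) says that $C=U$. So the images of locally Lipschitz invex 0 functions are exactly the nonempty connected relatively open sets. By part (b) of the Corollary, every nonempty closed convex set, for instance $[0,\infty)\subset R$, is the image of a continuous invex 0 function.

EXAMPLE 2. [*Lipschitz, but not $C^1$*] Let $K=R^2_+$ and $C=\{(\alpha,\beta)\in R_+^2:\alpha+\beta\geqslant1\}$. Conditions (C1)–(C4) hold. The normal cone at $(1,0)$ is two-dimensional and differs from $K^-$, so (15) fails. Since $K$ is polyhedral, invex 0 and invex 1 coincide for $C^1$ functions, and neither class has $C$ as an extended image.

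EXAMPLE 3. [*$C^1$ invex 0, but not $C^1$ invex 1*] Let

$$K=\{(\alpha,\beta,\gamma)\in R^3_+:\beta^2\leqslant\alpha\gamma\},\qquad C=R^2_+\times R,$$

and let $\ell$ be the $\gamma$-axis. Then $\overline{K+\ell}=C$, but $(0,1,0)\notin K+\ell$. The function $f(x)=(x_1^2,x_2^2,x_3)$ has extended image $C$. It is invex 0, because $f'(u)(X)$ contains both $\ell$ and $f(u)$.

However, every subspace of $T_S(0)=C$ lies in $\ell$, so (C5′) fails at $0$. Hence no $C^1$ function satisfying (1), in any number of variables, has extended image $C$. Yen and Sach [19, Example 5] separated the two notions for a particular function; here the image alone separates them.

The last example shows that the uniformity in (C3) cannot be dropped.

EXAMPLE 4. [*Pointwise conditions do not suffice*] Let $Y=R^2$ and $K=\{0\}\times R_+$, and let $(q_j)_{j\geqslant1}$ be dense in the Cantor set $D$. For each $j$ choose left endpoints $p_{jk}\neq q_j$ of gaps of $D$ with $p_{jk}\to q_j$ as $k\to\infty$. Choose

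$$0<\delta_{jk}\leqslant2^{-j-k}|p_{jk}-q_j|$$

so small that $\alpha_{jk}=p_{jk}+\delta_{jk}$ is at distance $\delta_{jk}$ from $D$, and put $\beta_{jk}=\delta_{jk}/j$. Let $C$ consist of $D\times\{0\}$ together with the open upper half-plane from which the slits $\{\alpha_{jk}\}\times(0,\beta_{jk}]$ have been removed. Only finitely many slits reach any positive height, so $U$ is open and $C$ is $\sigma$-compact. Conditions (C1), (C2) and (C4) hold.

Let $a\in D$ and $\lambda>0$. The cone $\{(\alpha,\beta):|\alpha-a|\leqslant\lambda\beta\}$ meets the slit with index $(j,k)$ only if $|\alpha_{jk}-a|\leqslant\lambda\beta_{jk}$. This forces $j\leqslant\lambda$. For fixed $j$ we have $|\alpha_{jk}-a|/\beta_{jk}\to\infty$ as $k\to\infty$, whether or not $a=q_j$. So the cone meets only finitely many slits, and its tip lies in $C$. Hence $C$ is uniformly pseudoconvex on every singleton, and in particular it is pseudoconvex at every point.

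Suppose that (C3) holds. By Baire's theorem, one of the compact sets in (C3) contains all points of $D\times\{0\}$ near some $(q_j,0)$. Take $P=[j,j+1]\times\{1\}$. For $t=\beta_{jk}$, which tends to $0$ as $k\to\infty$, we have

$$(1-t)(p_{jk},0)+t(p_{jk}+j,1)=(\alpha_{jk},\beta_{jk})\notin C,$$

a contradiction. Therefore $C$ is not the extended image of any continuous invex 0 function.

We leave open the following question about Theorem 2.

**Question.** Can the dimension $d+1$ be replaced by $d$ when $d\geqslant2$?
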